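# WHEN IS THE BESSEL K FORM PRIOR THE LAW OF AN IMAGE? A RANK CONDITION AND AN INVARIANT CONSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Denoisers built on the Bessel K Form (BKF) prior assume that filtered images have BKF marginals. This paper asks which random images have that property exactly.

We first classify the random images for which every filter in a vector space has a BKF response, Gaussian limits included. The variance and the scale must be quadratic forms $Q$ and $C$ of the filter. A non-Gaussian law exists if and only if $\operatorname{rank}(Q-p_*C)\le 2p_*$, where $p_*$ is the infimum of the shape parameters. Every stationary ergodic solution is Gaussian.

We then show that a wavelet transform escapes this obstruction. Take finitely many wavelets with enough vanishing moments and linearly independent orientation profiles. We construct a stationary, scale-invariant, mixing, infinitely divisible image whose coefficients, at all positions and scales, are exactly BKF with any prescribed common shape. The same holds for symmetric stable laws, and for generalized Gaussian laws of exponent at most 1.

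Finally, we consider invariant infinitely divisible models whose responses all have characteristic functions bounded below by a power. In such models, the empirical energy of a non-Gaussian sub-band of side $L$ has variance at least $\mathrm{const}/\log L$.

## 1. INTRODUCTION

Bayesian versions of wavelet shrinkage [2] start from a model for the histogram of a sub-band. Common choices are the generalized Gaussian distribution (GGD) [3], the $\alpha$-stable law [4] and the BKF. The BKF was derived from an object model of images [5] and proposed as a universal form for band-pass responses, with a shape $p$ and a scale $c$ depending on the filter [6]. Joint laws have been modelled by giving a BKF to every linear combination of responses and using the Cramér–Wold device (see the survey [7]).

Boubchir and Fadili [1, 8] turned the BKF into a denoiser. In [1] they take independent coefficients in one orthonormal basis and relate a scale-invariant version of this prior to Besov spaces. They close by announcing extensions to translation-invariant and directional transforms. In a redundant transform, however, the coefficients cannot be drawn independently. One must first know whether any random image has the postulated marginals.

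**Joint BKF laws.** The standard multivariate BKF is a Gaussian vector times the square root of a gamma variable [9], and its shape is the same in every direction. The closest existence results we know concern random matrices. The Wishart processes with matrix drift of [10], used as random covariances, yield direction-dependent shapes in dimension $d$ when all shapes are at least $(d-1)/2$. Non-central Wishart laws obey a rank condition resembling ours, together with an integrality constraint [11].

**Scale-invariant models.** The possible marginals of self-similar processes with stationary increments were studied in [12]. Prescribed marginals have been obtained by dropping stationarity of the increments [13], or by keeping it only to second order [14]. The Gaussian scale mixture cascades of [15] are tied to a wavelet tree. The random wavelet expansions of [16] are exactly invariant, but Mumford and Gidas observed that their many small objects smooth out the cusp seen in real histograms.

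This paper has three main results.

- Theorem 1 describes, in any dimension, all laws whose linear combinations are all BKF. It shows that no non-Gaussian ergodic image obeys the BKF law for all filters.
- Theorem 2 constructs a mixing, translation-invariant counterpart of the prior of [1], with exact marginals. It applies to any one wavelet with enough vanishing moments, together with its rotations. It also applies to the three separable wavelets under a mild regularity condition.
- Theorem 3 gives a general quantitative form of the observation of Mumford and Gidas for infinitely divisible models.

## 2. RANDOM IMAGES AND THEIR WAVELET COEFFICIENTS

A *random image* on a real vector space $E$ of filters is a family of real random variables $X(u)$, $u\in E$, that is linear in $u$ almost surely. Its law is determined by $\Phi(u)=\mathbb E e^{iX(u)}$. The letter $K$ denotes positive constants that may change from line to line.

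For a function $u$ on $\mathbb R^n$ ($n=2$ for images), put
$$u_{b,a}(x)=a^{-n/2}u((x-b)/a),\qquad u_b=u_{b,1}.$$
For $\beta>0$, let $E_\beta$ be the space of real, bounded, rapidly decreasing functions whose moments of order at most $\beta-n/2$ vanish.

**Definition 1.** The image $X$ is *$\beta$-invariant* if $\Phi(u_{b,a})=\Phi(a^\beta u)$ for all $u,b,a$. It is *stationary* if this holds for $a=1$. A stationary image is *mixing* if $\Phi(u+v_b)\to\Phi(u)\Phi(v)$ as $|b|\to\infty$, for all $u,v$.

The exponent $\beta$ is that of the scaling law $\sigma_j=\sigma_02^{-j\beta}$ in [1]. The variables $e^{iX(u)}$ span a dense subspace of $L^2$, so our notion of mixing is the usual one. It implies ergodicity along every lattice $a\mathbb Z^n$.

## 3. THE JOINT BESSEL K FORMS DISTRIBUTIONS

The BKF law with shape $p$ and scale $c$ has characteristic function $(1+ct^2/2)^{-p}$. In terms of its variance $v=pc$, this equals
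$$\exp\Big(-\frac{vt^2}{2}\,h\Big(\frac{ct^2}{2}\Big)\Big),\qquad h(z)=\frac{\log(1+z)}{z}=\int_0^1\frac{ds}{1+sz}. \tag{1}$$
We include the Gaussian limit $c=0$, and the zero variable, for which $v=c=0$. The even cumulants are
$$\kappa_{2j}=\frac{(2j)!}{j\,2^j}\,v\,c^{j-1}. \tag{2}$$

**Definition 2.** $X$ is *universally BKF* on $E$ if every $X(u)$, $u\in E$, has a law of the form (1).

### 3.1. The rank condition

**Theorem 1.** *Let $E$ be any real vector space.*

*(i) If $X$ is universally BKF, the variance $Q(u)$ and the scale $C(u)$ of $X(u)$ are nonnegative quadratic forms, $C$ vanishes wherever $Q$ does, and*
$$\Phi(u)=\exp\big(-\tfrac12Q(u)\,h(\tfrac12C(u))\big). \tag{3}$$

*(ii) Let $Q,C$ be any two such forms, with $C\ne0$. Put*
$$p_*=\inf_{C(u)>0}\frac{Q(u)}{C(u)},\qquad R=Q-p_*C .$$
*Then (3) defines a random image if and only if*
$$\operatorname{rank}R\le 2p_* . \tag{4}$$

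*(iii) When (4) holds, write $R=\ell_1^2+\dots+\ell_r^2$, where $r=\operatorname{rank}R$ and the $\ell_i$ are linear. Then, in law,*
$$X(u)=\sqrt\Gamma\,G(u)+\sum_{i=1}^rY_i\,\ell_i(u). \tag{5}$$
*Here $G$ is centered Gaussian with covariance $C$, and is independent of the pair $(Y,\Gamma)$ constructed below. Marginally, $Y$ is standard normal and $\Gamma$ is gamma with shape $p_*$.*

In particular, if one response has shape $p<1/2$, then all nonzero responses have the same shape. If one response has $p\le1$, the range used in [1], the shape is constant on a subspace of codimension at most 2.

*Proof of (i).* We may assume that $E$ is finite-dimensional and $Q\neq0$. Each cumulant of $X(u)$ is a homogeneous polynomial in $u$. On $\{Q>0\}$ the scale equals $\kappa_4/(3Q)$. Write this rational function as $A/B$ in lowest terms.

By (2), $Q(A/B)^{j}$ is a polynomial for every $j$. So $B^j$ divides $Q$ for every $j$, and $B$ is constant. The scale therefore agrees on $\{Q>0\}$ with a nonnegative quadratic form $C$.

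If $Q(u)=0$, then $X(u)=0$, so $C(w+tu)=C(w)$ for all $t$ whenever $Q(w)>0$. Hence $C(u)=0$.

*Proof of sufficiency in (ii), and of (iii).* Write $p=p_*$. We use standard facts on Bernstein functions [17]. Their negative powers and negative exponentials are completely monotone, and products of completely monotone functions are completely monotone. The identities
$$(1+z)h(z)=1+\int_0^1\frac{(1-s)z}{1+sz}\,ds,\qquad \frac1{h(z)}-1=\int_0^1\big((1+z)^s-1\big)\,ds$$
show that both left sides are Bernstein functions. Since $p\ge r/2$, the function
$$L_y(z)=(1+z)^{-(p-r/2)}\big[(1+z)h(z)\big]^{-r/2}\exp\Big(-\frac{|y|^2}{2}\Big(\frac1{h(z)}-1\Big)\Big)$$
is completely monotone for every $y\in\mathbb R^r$, and $L_y(0)=1$. By Bernstein's theorem it is the Laplace transform of a probability law on $[0,\infty)$, which depends continuously on $y$.

Let $Y$ be standard normal in $\mathbb R^r$, and give $\Gamma$ this law conditionally on $Y=y$. A Gaussian integral gives
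$$\mathbb E\,e^{i\xi\cdot Y-z\Gamma}=(1+z)^{-p}e^{-h(z)|\xi|^2/2}. \tag{6}$$
Take $z=C(u)/2$ and $\xi_i=\ell_i(u)$. Since $(1+z)^{-p}=e^{-pzh(z)}$, the image (5) satisfies (3).

*Proof of necessity in (ii).* First let $E$ be finite-dimensional. Passing to a complement of $\ker Q$, we may assume that $Q$ is positive definite. Then $p=p_*$ is positive and is attained at some $e$ with $C(e)=1$. As $R\ge0$ and $R(e)=0$, we have $e\in\ker R$.

Suppose that $r=\operatorname{rank}R>2p$. Choose an $r$-dimensional subspace $F$ on which $R$ is positive definite. Replacing each $w\in F$ by $w-C(w,e)e$, we may assume that $F$ is $C$-orthogonal to $e$. Identify $F$ with $\mathbb R^r$ so that $R(w)=|w|^2$. Then
$$\Phi(w+\tau e)=(1+z)^{-p}e^{-|w|^2h(z)/2},\qquad z=\tfrac12\big(C(w)+\tau^2\big). \tag{7}$$

Choose $p'\in(p,r/2)$ so close to $p$ that $Q\ge p'C$ on $F$. Since $h$ decreases,
$$\Phi(w)\le\Big(1+\frac{Q(w)}{2p'}\Big)^{-p'}\le K|w|^{-2p'},\qquad w\in F .$$
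For $\varepsilon>0$ define
$$I(\tau)=\int_F\Phi(w+\tau e)\,e^{-\varepsilon|w|^2/2}\,dw .$$
The Fourier transform of a Gaussian is positive. So $I(\tau)=\mathbb E[e^{i\tau X(e)}Z]$ for a positive variable $Z$ that does not depend on $\tau$. Therefore, for all $\tau$ and $\varepsilon$,
$$I(\tau)\le I(0)\le K\varepsilon^{p'-r/2}. \tag{8}$$

Now take $\tau$ large and $\varepsilon=h(\tau^2/2)\sim4\tau^{-2}\log\tau$. On the ball $|w|^2\le1/\varepsilon$ we have $h(z)\le\varepsilon$ and $1+z\le K\tau^2$. By (7),
$$I(\tau)\ge K^{-1}\tau^{-2p}\varepsilon^{-r/2}.$$
With (8) this gives $\tau^{-2p}\le K(\tau^{-2}\log\tau)^{p'}$, which is false for large $\tau$.

For general $E$, suppose that $R$ is positive definite on a subspace $F$ of finite dimension $r>2p_*$. Choose $p'\in(p_*,r/2)$ with $Q-p'C$ positive definite on $F$. Then choose $u$ with $Q(u)<p'C(u)$. On $F+\mathbb Ru$ the minimal shape $p''$ is less than $p'$. So $Q-p''C$ has rank at least $r>2p''$ there, contradicting the finite-dimensional case. ∎

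### 3.2. Stationary images

**Corollary 1.** *Let $X$ be stationary and universally BKF on a translation-invariant space $E$, for instance the span of the translates of one wavelet.*

*(a) If $X$ is ergodic, it is Gaussian.*

*(b) If $X$ is not Gaussian and $\operatorname{Cov}(X(u),X(u_b))\to0$ as $|b|\to\infty$ for every $u$, then $X=\sqrt\Gamma\,G$ in law. Here $G$ is a stationary Gaussian image and $\Gamma$ is a single independent gamma variable.*

*Proof.* (a) Polarizing $\kappa_4(X(u))=3Q(u)C(u)$ and using stationarity gives
$$\operatorname{Cov}\big(X(u_b)^2,X(u_{b'})^2\big)=Q(u)C(u)+2Q(u_b,u_{b'})C(u_b,u_{b'})+2Q(u_b,u_{b'})^2 .$$
By Schur's product theorem, the last two terms are positive semidefinite kernels in $(b,b')$. So every convex combination of the $X(u_b)^2$ has variance at least $Q(u)C(u)$. The mean ergodic theorem forces $C=0$.

(b) Write $R=|\ell|^2$, where $\ell$ is linear with values in $\mathbb R^r$. By stationarity $|\ell(u_b)|^2=R(u)$. Choose $b_1,b_2,\dots$ such that $\ell(u_{b_j})$ converges and $|Q(u_{b_i},u_{b_j})|\le2^{-j}$ for $i<j$. The averages $w_j=(u_{b_1}+\dots+u_{b_j})/j$ satisfy $Q(w_j)\to0$ and $R(w_j)\to R(u)$. Since $R\le Q$, we get $R=0$, and (5) applies. ∎

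## 4. AN INVARIANT BKF PRIOR AND BESOV SPACES

We now require the BKF law only for the wavelet coefficients, and not for their linear combinations. The *orientation profile* of $\psi\in E_\beta$ is the even integrable function on the unit sphere
$$\omega_\psi(\theta)=\int_0^\infty|\hat\psi(s\theta)|^2s^{n-1-2\beta}\,ds .$$

We consider marginals $\sqrt U\,Z$, where $Z$ is standard normal and $U$ is an independent finite positive variable with
$$\mathbb Ee^{-zU}=\exp\Big(-\int_0^\infty(1-e^{-zx})\,k(x)\,\frac{dx}{x}\Big). \tag{9}$$
We assume that $k$ is continuous, positive and nonincreasing. The BKF law corresponds to $k(x)=pe^{-x/c}$.

**Theorem 2.** *Let $\beta>0$, let $U$ be as in (9), and let $\psi^1,\dots,\psi^m\in E_\beta$ have linearly independent orientation profiles. There exist constants $s_i>0$ and a $\beta$-invariant, mixing, infinitely divisible random image $X$ on $E_\beta$ such that*
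$$X(\psi^i_{b,a})\overset{d}{=}s_i\,a^\beta\sqrt U\,Z\qquad\text{for all } i,\ b\in\mathbb R^n,\ a>0 .$$
*Moreover:*

- *If $m=1$, the image can be taken rotation-invariant.*
- *The image is conditionally centered Gaussian. For each $u\ne0$, the ratio of the conditional variances of $X(u)$ and $X(\psi^1)$ lies between two positive deterministic constants.*

The proof uses a hidden variance field, as in [15], and a Poisson superposition in scale space, as in [16]. Our Poisson objects are slowly varying "clouds" of variance that extend over all positions and scales. One layer of clouds reproduces part of the Lévy measure in (9) approximately. Later layers fill in exactly what is left.

### 4.1. The Gaussian layer

Give $\mathbb H=\mathbb R^n\times(0,\infty)$ its hyperbolic distance $d$, the measure $d\mu=a^{-n-1}db\,da$ and the base point $o=(0,1)$. Translations, dilations and rotations act on $\mathbb H$ and preserve $d$ and $\mu$. Also
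$$e^{d(o,(b,a))}\le(1+|b|^2+a^2)/a .$$

Fix a nonzero real $f_0\in C_c^\infty(0,\infty)$. For a smooth, even, positive function $f$ on the sphere, define $\varphi$ by $\hat\varphi(\xi)=f_0(|\xi|)f(\xi/|\xi|)$, and put
$$Wu(b,a)=a^\beta\int u\,\varphi_{b,a}.$$

Let $N$ be the least nonnegative integer exceeding $\beta-n/2$. For $u\in E_\beta$ and every $L$,
$$|Wu(b,a)|\le K\begin{cases}a^{\beta+n/2}(1+|b|)^{-L},&a\le1,\\ a^{\beta-n/2-N}(1+|b|/a)^{-L},&a\ge1 .\end{cases} \tag{10}$$
The first bound follows from the decay of $u$ and $\varphi$. The second follows from Taylor's formula for $\varphi$ and the vanishing moments of $u$. Fix $0<\varepsilon<\min(2\beta,\,2N-2\beta+n)$. Then
$$\int_{\mathbb H}e^{\varepsilon d(o,\zeta)}|Wu(\zeta)|^2\,d\mu(\zeta)<\infty . \tag{11}$$

By Plancherel's formula, $\int|Wu|^2d\mu$ is a fixed positive multiple of $\int\omega_uf^2$. In particular it is positive for $u\ne0$. The functions $f^2$ span all smooth even functions, and the profiles are independent. So we can choose $m$ transforms $W_1,\dots,W_m$ of this type for which the matrix
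$$A_{il}=\int|W_l\psi^i|^2\,d\mu$$
is invertible. For $m=1$ we take $f=1$. Dividing each $\psi^i$ by a constant $s_i$, we arrange that every row of $A$ has sum 1.

Let $V=(V_1,\dots,V_m)$ be positive random functions on $\mathbb H$. Let $B_1,\dots,B_m$ be Gaussian white noises with control measure $\mu$, independent of each other and of $V$. Put
$$X(u)=\sum_l\int\sqrt{V_l}\,W_lu\,dB_l,\qquad S(u)=\sum_l\int V_l\,|W_lu|^2\,d\mu . \tag{12}$$
Provided $S(u)$ is finite, it is the conditional variance of $X(u)$, and $\Phi(u)=\mathbb Ee^{-S(u)/2}$.

We have $W_l(u_{b_0,a_0})(b_0+a_0b,\,a_0a)=a_0^\beta W_lu(b,a)$. Hence $X$ is $\beta$-invariant whenever the law of $V$ is invariant under the above actions on $\mathbb H$. For $m=1$ it is then rotation-invariant as well.

It remains to find such a $V$ for which each $S(\psi^i)$ has the law of $U$, and $X$ is mixing.

### 4.2. Clouds

**Lemma 1.** *There is a random 1-Lipschitz function $T$ on $\mathbb H$, with $T(o)=0$, such that:*

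*(a) $T\circ g-T(go)$ has the law of $T$ for every translation, dilation or rotation $g$;*

*(b) $|T(b,1)|\to\infty$ in probability as $|b|\to\infty$.*

*Proof.* We use a randomized lacunary series. Take independent variables $\Delta$ uniform on $[0,1]$, $\Omega_j$ uniform on $\{1\le|\xi|\le2\}$, and $\Theta_j$ uniform on $[0,2\pi]$, for $j\in\mathbb Z$. Put
$$\xi_j=2^{j+\Delta}\Omega_j,\qquad T_j(b,a)=e^{-a|\xi_j|}\sin(\xi_j\cdot b+\Theta_j).$$
The hyperbolic gradient of $T_j$ has norm $a|\xi_j|e^{-a|\xi_j|}$. Since $2^j\le|\xi_j|\le2^{j+2}$, these norms have sum at most an absolute constant $K_0$. So
$$T=K_0^{-1}\sum_j\big(T_j-T_j(o)\big)$$
converges and is 1-Lipschitz.

A translation shifts the phases, and a rotation rotates the $\Omega_j$. A dilation shifts $\Delta$ modulo 1 and relabels the terms. This proves (a).

Given $\Delta$, the variables $T_j(b,1)-T_j(o)$ are independent, centered and bounded by 2. Their variances are $\mathbb E[e^{-2|\xi_j|}(1-\cos\xi_j\cdot b)\mid\Delta]$. For each $j\le0$, the Riemann–Lebesgue lemma shows that this has lower limit at least $e^{-8}$ as $|b|\to\infty$. The total variance thus tends to infinity, and Lindeberg's central limit theorem gives (b). ∎

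For $\lambda,\delta>0$ with $\lambda\delta\le\varepsilon$, define the *cloud*
$$M(\zeta)=\exp\big(-\lambda\operatorname{dist}(t+\delta T(\zeta),[0,1])\big).$$
Let $\Lambda$ be its distribution when $t$ has Lebesgue measure on $\mathbb R$. Write
$$t+\delta T\circ g=\big(t+\delta T(go)\big)+\delta\big(T\circ g-T(go)\big).$$
Translation invariance of Lebesgue measure and Lemma 1(a) show that the $\sigma$-finite measure $\Lambda$ is invariant under $M\mapsto M\circ g$. Also, $\log M$ is $\lambda\delta$-Lipschitz.

Let
$$\mathcal K=\{x\in(0,\infty)^m:\ \max_ix_i<e^{2\rho}\min_ix_i\}.$$
Since $A^{-1}$ fixes $(1,\dots,1)$, we can choose $\rho>0$ so that all coordinates of $A^{-1}x$ lie in $[x_1/2,2x_1]$ for $x\in\mathcal K$.

A cloud $M$ with amplitude $x\in\mathcal K$ will add $(A^{-1}x)_lM$ to $V_l$. It then adds $M(o)Px$ to the vector $(S(\psi^i))_i$, where
$$P=A'A^{-1},\qquad A'_{il}=\int\frac{M}{M(o)}\,|W_l\psi^i|^2\,d\mu .$$
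We have $|M(\zeta)/M(o)-1|\le e^{\lambda\delta d(o,\zeta)}-1$. By (11) and dominated convergence,
$$P\to I\quad\text{as }\lambda\delta\to0,\ \text{uniformly in }M. \tag{13}$$

Write $d^*x=dx/(x_1\cdots x_m)$. For compact $D\subset\mathcal K$, put $D^\downarrow=\{sx:0<s\le1,\ x\in D\}$.

**Lemma 2.** *Let $\eta\ge0$ be continuous with compact support in $\mathcal K$. Let $D\subset\mathcal K$ be a compact neighborhood of its support, and let $\gamma>0$. One can choose $\lambda,\delta$ so that the image of $\eta\,d^*x\otimes\Lambda$ under $(x,M)\mapsto M(o)Px$ has a continuous density $\tilde\eta$ with respect to $d^*x$, and*
$$\tilde\eta=0\ \text{ outside }D^\downarrow,\qquad \|\tilde\eta-\eta\|_\infty\le\gamma .$$

*Proof.* For $P$ near $I$, the image of $\eta\,d^*x$ under $P$ has a continuous density $\eta_P$ supported in $D$. Moreover $\eta_P\to\eta$ uniformly as $P\to I$. Since $d^*x$ is invariant under multiplication by positive scalars,
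$$\tilde\eta(x)=\mathbb E\int_{\mathbb R}\eta_P\big(e^{\lambda\operatorname{dist}(t,[0,1])}x\big)\,dt .$$
This vanishes outside $D^\downarrow$. It is continuous by dominated convergence, because only bounded $t$ contribute when $x$ stays in a compact subset of $\mathcal K$.

The part $t\in[0,1]$ is an average of values $\eta_P(x)$. For the other $t$, the integrand vanishes unless $\lambda\operatorname{dist}(t,[0,1])$ lies in an interval of length $L_D=\log(\max_D|x|/\min_D|x|)$. Hence
$$\|\tilde\eta-\eta\|_\infty\le\sup_M\|\eta_P-\eta\|_\infty+\frac{2L_D}{\lambda}\sup_M\|\eta_P\|_\infty .$$
Take $\lambda$ large, then $\delta$ small, and use (13). ∎

### 4.3. Exact marginals

Call a function $J$ on $\mathcal K$ *admissible* if it is continuous and $\inf_{D^\downarrow}J>0$ for every compact $D\subset\mathcal K$.

*Step 1: an admissible $J$ such that every coordinate marginal of $J\,d^*x$ is $k(x)\,dx/x$.* Use the coordinates $y_i=\log x_i$. Let $\chi$ be a continuous probability density that is positive exactly on $(-\rho,\rho)$. For a continuous positive function $w$ on $\mathbb R$, put
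$$\bar w(s)=\int w(y)\chi(y-s)\,dy,\qquad J_w(y)=\int\bar w(s)^{1-m}\prod_{i=1}^m\big[w(y_i)\chi(y_i-s)\big]\,ds .$$
Then $J_w$ is continuous, is positive exactly on $\mathcal K$, and has all its marginals equal to $w$.

Take $w(y)=k(e^y)$ and $w_0=\frac12\min(w,w(0))$, and set $J=J_{w_0}+J_{w-w_0}$. The function $w_0$ is constant on $(-\infty,0]$. So $J_{w_0}$ is invariant under diagonal shifts within the region where all $y_i<-2\rho$. On $D^\downarrow$ it therefore takes only values that it takes on a compact subset of $\mathcal K$. Hence $J$ is admissible.

*Step 2: filling $J$.* Choose continuous cutoffs $0\le\chi_j\le1$ with compact support in $\mathcal K$, such that for each $x$ we have $\chi_j(x)=1$ for all large $j$. Put $J_0=J$.

Given an admissible $J_{j-1}$, let $\eta_j=\chi_jJ_{j-1}/2$, and let $D_j\subset\mathcal K$ be a compact neighborhood of its support. Apply Lemma 2 with $\gamma=\frac14\inf_{D_j^\downarrow}J_{j-1}$. This gives a cloud measure $\Lambda_j$ and a density $\tilde\eta_j$ with $|\tilde\eta_j-\eta_j|\le J_{j-1}/4$ everywhere. The remainder $J_j=J_{j-1}-\tilde\eta_j$ satisfies
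$$\tfrac14J_{j-1}\le J_j\le J_{j-1},\qquad J_j\le\tfrac34J_{j-1}\ \text{ where }\chi_j=1 .$$
So $J_j$ is admissible, the induction continues, and $J_j\to0$ pointwise. Therefore
$$J=\sum_{j\ge1}\tilde\eta_j . \tag{14}$$

*Step 3: the variance field.* Take a Poisson process of pairs $(x,M)$ with intensity $\Pi=\sum_j\eta_j\,d^*x\otimes\Lambda_j$, and define
$$V_l=\sum_{(x,M)}(A^{-1}x)_l\,M .$$
The law of $V$ is invariant. By (14) and the Laplace functional of a Poisson process, each $S(\psi^i)$ has exactly the law (9). In particular it is finite.

Let $f_u(x,M)$ be the contribution of one cloud to $S(u)$. Every $\log M$ is $\varepsilon$-Lipschitz, so (11) gives, for $u\ne0$,
$$K_u^{-1}x_1M(o)\le f_u(x,M)\le K_u\,x_1M(o). \tag{15}$$
Thus $S(u)/S(\psi^1)$ lies between two positive constants, and (12) is well defined. Finally,
$$\Phi(u)=\exp\Big(-\int(1-e^{-f_u/2})\,d\Pi\Big). \tag{16}$$
Dividing $\Pi$ by any integer shows that $X$ is infinitely divisible.

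### 4.4. Mixing

The argument follows the usual one for infinitely divisible processes [18]. Formula (16) is a product over the layers. Let $S_{>j}$ be the contribution of the layers beyond $j$. Then
$$S_{>j}(u+v_b)\le2S_{>j}(u)+2S_{>j}(v_b).$$
By stationarity, the right side tends to 0 in probability as $j\to\infty$, uniformly in $b$. It is therefore enough to prove mixing when $\Pi$ consists of one layer.

In that case $\int x_1M(\zeta)\,d\Pi$ is finite and does not depend on $\zeta$. Hence
$$\int|f_{u+v_b}-f_u-f_{v_b}|\,d\Pi\le K\sum_l\int|W_lu|\,|W_lv_b|\,d\mu\longrightarrow0,$$
because distant translates of a function in $L^2(\mu)$ tend weakly to 0.

For $s,t\ge0$ we have
$$0\le(1-e^{-s})+(1-e^{-t})-(1-e^{-s-t})\le st .$$
By (16), it remains to show that $\int f_uf_{v_b}\,d\Pi\to0$. By (15), its translate, and the compact support of the amplitudes, this integral is at most
$$K\int M(o)M(b,1)\,d\Lambda=K\,\mathbb E\,\varrho\big(\delta T(b,1)\big).$$
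Here $\varrho$ is the autocorrelation of $t\mapsto e^{-\lambda\operatorname{dist}(t,[0,1])}$. It is bounded and vanishes at infinity, so Lemma 1(b) completes the proof of Theorem 2. ∎

### 4.5. Besov regularity

Let $x^i_{j,b}=X(\psi^i_{2^{-j}b,\,2^{-j}})$ for $b\in\{0,\dots,2^j-1\}^n$. As in [1], we measure regularity by the Besov sequence norm of the detail coefficients:
$$\|x\|_{B^s_{r,q}}^q=\sum_{j\ge0}2^{jq(s+n/2-n/r)}\Big(\sum_{i,b}|x^i_{j,b}|^r\Big)^{q/r}.$$

**Corollary 2.** *Let $X$ be the image of Theorem 2 with BKF marginals, and let $1\le r,q<\infty$. This norm is almost surely finite if $\beta>s+n/2$, and almost surely infinite otherwise.*

*Proof.* The $j$-th term equals $2^{jq(s+n/2-\beta)}a_j^{q/r}$, where $a_j=2^{-jn}\sum_{i,b}|2^{j\beta}x^i_{j,b}|^r$. By invariance, $a_j$ has the law of an ergodic average at scale 1. So it has bounded moments of every order and converges in probability to a positive constant.

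If $\beta>s+n/2$, the series has finite expectation. Otherwise its terms stay away from 0 along a subsequence, almost surely. ∎

For $n=1$ this is the threshold found in [1] for independent coefficients.

## 5. BAYESIAN DENOISER

### 5.1. Term-by-term denoising of one image

Fix a wavelet $\psi$ and a scale $a$. We observe
$$d_b=x_b+\sigma Z_b,\qquad x_b=X(\psi_{ab,a}),\qquad b\in I_L=\{0,\dots,L-1\}^n .$$
The $Z_b$ are independent standard normal variables, independent of $X$, and $\sigma$ is known. The hyperparameter estimates of [1] use the empirical cumulants of the $d_b$:
$$\hat p=3(\hat\kappa_2-\sigma^2)_+^2/\hat\kappa_4,\qquad\hat c=(\hat\kappa_2-\sigma^2)_+/\hat p .$$
For a measurable rule $\phi$ of at most linear growth, put $\mathcal E_L(\phi)=L^{-n}\sum_{b\in I_L}(\phi(d_b)-x_b)^2$.

**Proposition 1.** *As $L\to\infty$, the following limits hold almost surely.*

*(a) Let $X$ be the BKF image of Theorem 2, and let $\psi$ be one of its wavelets. Then $(\hat p,\hat c)$ converges to the parameters of the sub-band. Each $\mathcal E_L(\phi)$ converges to the Bayes risk of $\phi$ under the BKF prior, which is minimized by the BKF posterior mean.*

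*(b) Let $X$ be as in Corollary 1(b). Then $\hat\kappa_4\to0$. Each $\mathcal E_L(\phi)$ converges to the Bayes risk under a centered Gaussian prior whose variance depends on $\Gamma$. This risk is minimized by a linear rule.*

*Proof.* In (a), the field $(x_b,Z_b)$ is a product of mixing fields, so the multiparameter ergodic theorem applies. In (b), conditionally on $\Gamma$, the field is Gaussian with covariances tending to 0. It is therefore mixing, and the same theorem applies. ∎

So the stronger hypothesis, that all filters are BKF, would remove the asymptotic benefit of nonlinear term-by-term shrinkage when correlations decay. Under Theorem 2, the BKF histogram appears within a single image.

### 5.2. Accuracy of the hyperparameters estimation

The cusp of a non-Gaussian BKF law corresponds to the power decay of its characteristic function. We now show that such decay forces very long-range dependence.

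Fix a cube $[-B,B]^n$ with $B\ge1$. Let $\mathcal D$ be the space of all filters of $E_\beta$ supported in it, with the uniform norm. Alternatively, let $\mathcal D$ consist only of the $C^\infty$ ones, with their Fréchet topology.

**Theorem 3.** *Let $X$ be an infinitely divisible, $\beta$-invariant image on $E_\beta$ that is continuous in probability on $\mathcal D$. Assume that for each $u\in\mathcal D$ there is $K_u$ with*
$$|\Phi(tu)|\ge(2+|t|)^{-K_u},\qquad t\in\mathbb R. \tag{17}$$
*Let $\psi\in\mathcal D$ be such that $X(\psi)$ is centered and non-Gaussian, with a finite fourth moment. Then there is $c_0>0$ such that*
$$\operatorname{Var}\Big(L^{-n}\sum_{b\in I_L}X(\psi_b)^2\Big)\ge\frac{c_0}{\log L},\qquad L\ge2 .$$

*Proof.* Put $\Psi=-\log|\Phi|$, which is continuous on $\mathcal D$. The Lévy–Khintchine formula gives $\Psi(u-v)\le2\Psi(u)+2\Psi(v)$.

The closed sets $\{u:\Psi(tu)\le j\log(2+|t|)\text{ for all }t\}$, $j\in\mathbb N$, cover $\mathcal D$. By Baire's theorem one of them contains a ball for a norm $\|\cdot\|$, namely the uniform norm of finitely many derivatives (none in the first case). Taking differences and rescaling gives
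$$\Psi(u)\le K\log(2+\|u\|),\qquad u\in\mathcal D. \tag{18}$$

Let $u=\sum_{b\in I_L}g_b\psi_b$, with independent standard normal $g_b$. Then $u_{0,1/L}\in\mathcal D$, and $\Psi(u)=\Psi(L^\beta u_{0,1/L})$ by invariance. The norm of $L^\beta u_{0,1/L}$ is at most a constant times a fixed power of $L$ times $\sum|g_b|$. So (18) and Jensen's inequality give $\mathbb E\Psi(u)\le K\log L$.

Let $\nu_L$ be the Lévy measure of the vector $(X(\psi_b))_{b\in I_L}$. Averaging the Lévy–Khintchine formula over the $g_b$ yields
$$\int(1-e^{-|x|^2/2})\,\nu_L(dx)\le\mathbb E\Psi(u)\le K\log L . \tag{19}$$

Since $X(\psi)$ is not Gaussian, there is $\gamma>0$ with $m_\gamma=\int_{|y|>\gamma}y^2\,\nu_1(dy)>0$. By (19), $\nu_L(|x|>\gamma)\le K\log L$. By stationarity,
$$\int_{|x|>\gamma}L^{-n}|x|^2\,\nu_L(dx)\ge m_\gamma .$$
The Cauchy–Schwarz inequality then gives
$$\int L^{-2n}|x|^4\,\nu_L(dx)\ge\frac{m_\gamma^2}{K\log L}.$$

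The fourth cumulants of an infinitely divisible vector are the fourth moments of its Lévy measure. So the variance in the theorem equals this last integral plus $2L^{-2n}\sum_{b,b'}\operatorname{Cov}(X(\psi_b),X(\psi_{b'}))^2$. ∎

The BKF image of Theorem 2 meets the assumptions on $X$, because (10) and (15) give $S(u)\le K\|u\|_\infty^2S(\psi^1)$ on $\mathcal D$. Its slow mixing is therefore shared by every model of this class.

## 6. EXAMPLES

**Two filters.** In dimension 2, the rank of $R$ is at most 1. So the Cramér–Wold extension (3) with a non-constant shape is a probability law exactly when $p_*\ge1/2$. For instance, for $0<p_1<p_2$,
$$\Big(1+\frac{u_1^2+u_2^2}{2}\Big)^{-(p_1u_1^2+p_2u_2^2)/(u_1^2+u_2^2)}$$
is a characteristic function if and only if $p_1\ge1/2$.

**Directional transforms.** For $m=1$, the profile condition only says that $\psi\neq0$. By rotation invariance, Theorem 2 then gives the prescribed law at all positions, scales and orientations.

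**Separable wavelets.** Let $n=2$. Let $\psi_0$ and $\psi_1$ be a scaling function and a wavelet, both compactly supported and of bounded variation. Assume that $\psi_1$ has $N\ge1$ vanishing moments, with $N>\beta-1$. The three wavelets
$$\psi_1\otimes\psi_0,\qquad\psi_0\otimes\psi_1,\qquad\psi_1\otimes\psi_1$$
have Fourier transforms bounded by $K\min(|\xi|^N,|\xi|^{-1})$, so their profiles are continuous. Only the first profile is nonzero on the first axis, and only the second on the second axis. The third is not identically zero. They are thus linearly independent, and Theorem 2 covers the whole undecimated transform.

**Other priors.** The symmetric $\alpha$-stable law, $0<\alpha<2$, corresponds to $k(x)\propto x^{-\alpha/2}$.

For the GGD, write $e^{-|x|^\alpha}=\int e^{-sx^2}f_{\alpha/2}(s)\,ds$, where $f_{\alpha/2}$ is the positive stable density. The GGD is then the law of $\sqrt U Z$, where $1/(2U)$ has density proportional to $s^{-1/2}f_{\alpha/2}(s)$.

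For $\alpha\le1$, the density $f_{\alpha/2}$ is hyperbolically completely monotone [19]. This property survives multiplication by powers and inversion of the variable, and it implies that the law is a generalized gamma convolution [20]. Since the support of $U$ reaches 0, (9) holds with $k$ completely monotone and nonzero. Theorem 2 therefore applies.

**Increments.** Let $0<H<1$ and $\beta=H+n/2$. For $u=\delta_x-\delta_y$,
$$Wu(b,a)=a^H\big[\varphi((x-b)/a)-\varphi((y-b)/a)\big],$$
and (11) holds for $\varepsilon<2\min(H,1-H)$. The proof of Theorem 2 with $m=1$ then applies unchanged to the span of these differences. It gives, for every such $H$, an $H$-self-similar field with stationary mixing increments distributed exactly as $|x-y|^H\sqrt U Z$.

## 7. CONCLUSION

A BKF law for a whole vector space of filters is governed by the rank condition (4), and is incompatible with ergodicity unless the image is Gaussian. A BKF law for one wavelet transform, under the profile condition, is realized exactly by a mixing image that is invariant under translations and dilations. That image keeps the Besov threshold of the independent prior, and the cumulant estimates are consistent on a single realization. Among infinitely divisible models satisfying (17), the price is dependence that decays at most logarithmically.

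Several questions remain open. We have not prescribed different shapes, or arbitrary constants $s_i$, in different orientations. We have not treated the parabolic scaling of curvelets. We also do not know whether the rate $1/\log L$ can be attained.
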